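# How Deep Can a Shuffle Be Nested? Leakage of Hierarchical and Group Shufflers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffle model protects locally randomized reports by permuting them uniformly. Jurado, Gonze, Alvim and Palamidessi computed its exact leakage to an *uninformed* adversary under $k$-ary randomized response ($k$-RR). In their experiments, a *strong* adversary, who knows every record but the target's, also gains little. We ask what happens when the shuffler respects a structure, as when people, households and districts all receive random pseudonyms.

The uninformed adversary's advantage is the same for every transitive group of permutations. The strong adversary's is not. Suppose that siblings are shuffled at every level of a $d$-ary hierarchy, and that $k$-RR has correlation $\lambda$. We prove that, on uniformly random datasets, her advantage stops decreasing at the critical depth

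$$h^*=\frac{2\arctan(1/\sqrt{k-1})}{\sqrt{k-1}\;\lambda^2}+\log^* d,$$

up to $O(\lambda^{-1}\log(2/\lambda))$ levels, uniformly in $d$. For binary $\epsilon$-randomized response on a sufficiently deep binary tree, the advantage is $2^{-(\pi+o(1))/\epsilon^2}$ as $\epsilon\to0$, however many users take part. We also prove that, at fixed noise, transitive groups cannot make the advantage vanish unless they involve arbitrarily large alternating groups.

*Index Terms:* quantitative information flow, shuffle model, hierarchical data, permutation groups

## I. Introduction

In local differential privacy, users randomize their own records before reporting them. The shuffle model [2] then removes the order of the reports. This turns a constant amount of local noise into an inference advantage of order $1/\sqrt n$ among $n$ users [3]–[5].

Jurado et al. [1] studied this pipeline with quantitative information flow (QIF). They showed that noise and shuffling commute, and that an uninformed adversary's chance of guessing one record is given by a balls-into-bins formula. They also observed that mechanisms which are equivalent for the strong adversary can differ for the uninformed one.

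In this paper we ask which properties of the shuffler these guarantees use. Their formula turns out to need only that every report is equally likely to land in every position. Many shufflers are therefore *exactly* equivalent for the uninformed adversary, and we study which of them also resist the strong one.

Our main example is hierarchical pseudonymization. Students belong to classes, classes to schools, and schools to districts. If the identifiers at each level are replaced by random ones, the collector sees which reports belong together, but no names. When units at the same level have equal sizes, the shape of the hierarchy identifies nobody, and a user appears to be hidden among all $n$ participants. We show that this holds only up to a critical depth. Beyond it, the noisy contents of a unit become a fingerprint of that unit.

### A. Contribution

- We extend the formula of [1] to every transitive group (Proposition 6).
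- We determine the strong adversary's advantage under hierarchical shuffling, with matching exponents for every depth and arity (Theorem 7). This is our main result.
- We show that worst-case datasets behave differently: the advantage is polynomial in $\lambda$ instead of exponentially small (Proposition 9).
- We prove a leakage floor, independent of $n$, for all transitive groups without large alternating sections, including all solvable ones (Theorem 10).

### B. Related Work

The amplification theorems [3]–[5] and the mutual information bounds of Su et al. [6] concern the uniform shuffle. Meehan et al. [7] design non-uniform shufflers that preserve local statistics. Ghazi et al. [8] treat nearly uniform shufflers, and Balle et al. [9] shuffle the rows and columns of an array alternately. To our knowledge, the leakage of nested shuffles and of general transitive groups has not been determined.

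The closest mathematical work is that of Ganassali, Massoulié and Semerjian [10] on correlated Galton–Watson trees. They diagonalize the likelihood ratio, express its second moment by counting trees, and find a critical *correlation* at unbounded depth. We follow this strategy. Our trees have a fixed shape and carry data only at the leaves, so every positive correlation is eventually detectable, and the problem is to find the critical *depth*.

Our test statistic follows the tree-counting statistic of Mao et al. [11]. The tangent function enters as it does for hierarchical polymers in Alberts, Clark and Kocić [12]. Lemma 11 adapts the area theorem of coding theory [13]. Theorem 10 is a noisy relative of Seress's theorem that five colors break all symmetries of a solvable permutation group [14].

### C. Plan of the paper

Section II fixes notation and Section III gives the model. Section IV treats the uninformed adversary. Sections V and VI treat the strong adversary, for hierarchies and for generic groups. Sections VII and VIII discuss the results and conclude. Proofs are in the Appendix.

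## II. Preliminaries

### A. QIF

A channel is a stochastic matrix, and a cascade of channels is their product. The *Bayes vulnerability* of a secret $A$ given an observation $B$ is

$$V(A\mid B)=\mathbb E\max_a\Pr(A=a\mid B).$$

Post-processing $B$ cannot increase it [15]. We write $I(A;B)$ for mutual information.

### B. $k$-ary Randomized Response

Let $\mathcal K$ be a set of $k\ge2$ values. The $k$-RR mechanism reports the truth with probability $p=e^\epsilon/(e^\epsilon+k-1)$. Equivalently, it keeps the value with probability

$$\lambda=\frac{kp-1}{k-1}$$

and otherwise redraws it uniformly. The channel $\mathsf N_\lambda$ applies it independently to $n$ records. This matrix is symmetric, and $\mathsf N_\lambda\mathsf N_\theta=\mathsf N_{\lambda\theta}$.

### C. Conventions

We fix $k$ and $\lambda_{\max}<1$, and assume $0<\lambda\le\lambda_{\max}$. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $k$ and $\lambda_{\max}$ unless indicated. Logarithms are natural, and $\log^*d$ is the number of logarithms needed to bring $d$ to at most $1$. Put

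$$r=k-1,\qquad \tau=\frac2{\sqrt r}\arctan\frac1{\sqrt r},\qquad R=\frac1\lambda\log\frac2\lambda .$$

## III. QIF model for group shuffling

**Definition 1** (Group shuffle channel). Let $G$ be a group of permutations of the users $\{0,\dots,n-1\}$. The channel $\mathsf S_G$ permutes the entries of a dataset by a uniformly random element of $G$.

**Definition 2** (Hierarchical shuffle). Place the users at the leaves of a tree of depth $h$ in which each node at height $t$ has $d_t\ge2$ children. The leaves below such a node form a *block of height $t$*, of size $n_t=d_1\cdots d_t$. Let $T_t$ be the automorphism group of the subtree at that node. The *hierarchical shuffle* is $\mathsf S_{T_h}$. It is *$d$-ary* if every $d_t$ equals $d$.

**Example 3** (Two households). Let $k=d=h=2$. The collector learns the histogram of the four reports. If two are $\mathtt a$ and two are $\mathtt b$, she also learns whether the households are $\{\mathtt{aa},\mathtt{bb}\}$ or $\{\mathtt{ab},\mathtt{ab}\}$.

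Throughout, $X$ is a uniform dataset in $\mathcal K^n$, $Y$ is its image under $\mathsf N_\lambda$, and $Z$ is the image of $Y$ under $\mathsf S_G$. The target is $X_0$, and the other records $X_{-0}$ form the *background*.

**Definition 4** (Single-target advantages). The *uninformed*, *strong* and *worst-case* advantages are

$$\delta_U=V(X_0\mid Z)-\tfrac1k,\qquad \delta_S=V(X_0\mid Z,X_{-0})-\tfrac1k,$$

$$\delta_W=\max_b V(X_0\mid Z,X_{-0}=b)-\tfrac1k .$$

Thus $\delta_S$ is the all-but-one advantage of [1], averaged over backgrounds. We have $\delta_U\le\delta_S\le\delta_W$.

**Proposition 5** (Commutativity, reduction and monotonicity). For every $G$ we have $\mathsf N_\lambda\mathsf S_G=\mathsf S_G\mathsf N_\lambda$, and observing $Z$ is equivalent to observing the $G$-orbit of $Y$. Enlarging $G$ increases none of the advantages. Moreover, $\delta_S(T_h)\le\delta_S(T_t)$ for $t\le h$.

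## IV. Single-target leakage against an uninformed adversary

A group is *transitive* if it can move any user to any position. Examples are the symmetric group, the group $T_h$, and the $n$ cyclic shifts.

**Proposition 6** (All transitive groups leak equally). Let $n^*$ be the maximum load when $n$ balls are thrown uniformly into $k$ bins. For every transitive $G$, guessing a most frequent report is optimal, and

$$\delta_U=\lambda\left(\frac{\mathbb E\,n^*}{n}-\frac1k\right)=\Theta\!\left(\frac{\lambda}{\sqrt n}\right).$$

For the symmetric group this is the formula of [1]. By this measure, one random rotation is as good as a full shuffle.

## V. Single-target leakage of a hierarchy against a strong adversary

### A. Leakage formulas

**Theorem 7** (Critical depth). Consider the $d$-ary hierarchical shuffle of depth $h$, and let $h^*=\tau/\lambda^2+\log^*d$.

(a) For all $d\ge2$ and $h\ge1$,

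$$\log_d\delta_S=-\tfrac12\min(h,h^*)+O(R).$$

(b) For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that $\delta_S\le C_\eta\,\delta_U$ whenever $h\le(1-\eta)\tau/\lambda^2$.

The error term is independent of $d$ and $h$, and is $o(1/\lambda^2)$. Each summand of $h^*$ therefore governs one regime. For $k=2$ we have $\tau=\pi/2$ and $\lambda=\tanh(\epsilon/2)$, which gives the first part below.

**Corollary 8** (Deep and wide hierarchies).

(a) Fix $k=2$ and $d$. As $\epsilon\to0$, uniformly over $h\ge2\pi/\epsilon^2$,

$$\delta_S=d^{-(\pi+o(1))/\epsilon^2}.$$

(b) Fix $k$ and $\epsilon$. Uniformly over $d$ and $h$,

$$\delta_S=d^{-\frac12\min(h,\;\log^*d)+O_\epsilon(1)}.$$

Specially chosen backgrounds are more dangerous.

**Proposition 9** (Worst-case background). For the $d$-ary hierarchical shuffle of any depth,

$$\delta_W\ge\frac{c\,\lambda^2}{\sqrt{d\log(d/\lambda)}} .$$

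### B. Analyses of leakage behavior

We describe informally where $h^*$ comes from. The strong adversary tries to recognize a block by comparing its known contents with a released block. Let $u$ be the $\chi^2$-divergence between a matching pair and an unrelated pair. At the leaves, $u=r\lambda^2$.

While $u$ is small, each level adds the evidence carried by pairs of sibling blocks, which is about $(u^2+r\lambda^4)/2$ whatever the arity. The corresponding differential equation is solved by a tangent that blows up at time $\tau/\lambda^2$.

Once $u$ is large, each level roughly exponentiates it. After another $\log^*d$ levels there is enough evidence to pick one block among $d$ siblings. The adversary can then walk from the root down to the target's ancestor at height about $h^*$, and the target is hidden only within that block.

## VI. Single-target leakage of a generic group against a strong adversary

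A *section* of a group is a quotient of one of its subgroups. We write $A_m$ for the alternating group on $m$ points.

**Theorem 10** (Large alternating groups are unavoidable). For all $k$, $\lambda$ and $b\ge4$ there is $\delta_0>0$ with the following property. If $G$ is a transitive group on any number of users, and no $A_m$ with $m>b$ is a section of $G$, then $\delta_S\ge\delta_0$.

Solvable groups satisfy the hypothesis with $b=4$. The floor must depend on $b$, as the ordinary shuffle of $b$ users shows.

An $(\epsilon',\delta')$-differentially private release has $\delta_W\le e^{\epsilon'}-1+\delta'$. Hence, for fixed $b$ and $\lambda$, these shufflers cannot amplify to central privacy parameters that tend to zero.

## VII. Discussion

- **The choice of adversary matters.** Mechanisms with identical uninformed advantage $\Theta(1/\sqrt n)$ can have strong advantages ranging from that order up to a constant. No contrived dataset is needed.
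- **Shallow hierarchies are safe on average.** Up to depth $(1-\eta)\tau/\lambda^2$, publishing the whole nesting costs only a constant factor. By Proposition 9, this does not extend to all datasets.
- **Detection has a sharp threshold.** Fix $d$ and let $\lambda\to0$. The proofs show that $I(X;Z)\to0$ at depth $(1-\eta)\tau/\lambda^2$. At depth $(1+\eta)\tau/\lambda^2$, the dependence of $Z$ on $X$ can be detected with vanishing error.
- **Limitations.** We treat $k$-RR and the uniform prior, as in [1]. We do not know whether the error term $O(R)$ is optimal. Theorem 10 gives a necessary condition, not a classification.

## VIII. Conclusion

Against the uninformed adversary, a shuffler only has to be transitive. Against the strong adversary, it must involve large alternating groups. If it is nested, the protection stops growing after about $\tau/\lambda^2+\log^*d$ levels.

## Appendix: Proofs

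### A. Auxiliary technical results

Write $I_\lambda=I(X;Z)$ when the noise parameter is $\lambda$.

**Lemma 11** (From total information to one target). If $G$ is transitive and $\lambda<\lambda'\le1$, then

$$\frac{I_\lambda}{kn}\le\delta_S\le\sqrt{\frac{I_{\lambda'}}{2n(1-\lambda/\lambda')}} .$$

*Proof.* Let $J=I(X_0;Z,X_{-0})$. Every distribution $q$ on $\mathcal K$ satisfies

$$2(\max q-1/k)^2\le D(q\,\|\,\mathrm{unif})\le\log(k\max q)\le k(\max q-1/k),$$

where the first step is Pinsker's inequality. Averaging over posteriors gives $J/k\le\delta_S\le\sqrt{J/2}$.

Put $\theta=\lambda/\lambda'$. By symmetry of the noise we may start from a uniform $Y$, obtain $X'$ from $Y$ through $\mathsf N_{\lambda'}$, and obtain $X$ from $X'$ through $\mathsf N_\theta$. Let $A$ contain each user other than $0$ independently with probability $s$. The function

$$\psi(s)=I(X'_0;Z,X'_A,A)$$

is nondecreasing.

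Give the users independent uniform times in $[0,1]$, and expand $I(X';Z)$ by the chain rule in that order. The records are independent and $G$ is transitive, so each user contributes $\int_0^1\psi$ on average. Hence

$$I_{\lambda'}=n\int_0^1\psi\ge n(1-\theta)\psi(\theta).$$

The background $X_{-0}$ is obtained from $(X'_A,A)$ with $s=\theta$ by adding fresh uniform values, and $X_0$ is a noisy copy of $X'_0$. Thus $J\le\psi(\theta)$, which gives the upper bound. The same identity with $\lambda'=\lambda$ gives $I_\lambda\le n\psi(1)=nJ$. ∎

Choose a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_r$ for the uniform distribution on $\mathcal K$. For a word $w\in\{0,\dots,r\}^n$, put $\chi_w(x)=\prod_i\chi_{w_i}(x_i)$. The *weight* of $w$ is its number of nonzero letters. For a $G$-orbit $O$ of words, put

$$\phi_O=|O|^{-1/2}\sum_{w\in O}\chi_w .$$

These functions are $G$-invariant and orthonormal. If $O$ has weight $j$, then

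$$\mathbb E[\phi_O(X)\phi_{O'}(Y)]=\lambda^j\,\mathbf 1_{O=O'},\qquad \mathbb E\,\phi_O(X)^4\le(9k)^j. \tag{1}$$

The inequality is hypercontractivity [16, Thm. 10.21]: if $f$ on uniform $\mathcal K^n$ is a sum of functions of at most $j$ coordinates each, then $\mathbb Ef^4\le(9k)^j(\mathbb Ef^2)^2$.

Let $a(j)$ be the number of orbits of weight $j$, and let $u(x)=\sum_{j\ge1}a(j)x^j$.

**Lemma 12** (Information and orbit counts). $I_\lambda\le\log(1+u(\lambda^2))$.

*Proof.* Relative to independent uniform datasets, $(X,Y)$ has density $\sum_w\lambda^{\mathrm{wt}(w)}\chi_w(x)\chi_w(y)$. Averaging over $G$ shows that $(X,Z)$ has density

$$L=\sum_O\lambda^{\mathrm{wt}(O)}\phi_O(x)\phi_O(z).$$

By Jensen's inequality and (1), $I_\lambda=\mathbb E\log L(X,Z)\le\log\mathbb E L(X,Z)=\log(1+u(\lambda^2))$. ∎

Write $a_t$ and $u_t$ for the group $T_t$. The next three lemmas hold for arbitrary arities $d_t\ge2$.

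We have $u_0(x)=rx$. An orbit at height $t+1$ is a multiset of at most $d_{t+1}$ nonzero orbits at height $t$. Dropping the limit on its size gives, for $0<x<1$,

$$u_t(x)\le u_{t+1}(x)\le\exp\Big(\sum_{m\ge1}\frac{u_t(x^m)}m\Big)-1\le\exp\Big(\frac{u_t(x)}{1-x}\Big)-1. \tag{2}$$

The last step uses $u_t(x^m)\le x^{m-1}u_t(x)$. Counting only some of the multisets gives

$$a_{t+1}(j)\ge a_t(j)+\tfrac12\sum_{i=1}^{j-1}a_t(i)a_t(j-i), \tag{3}$$

$$a_{t+1}(mj)\ge a_t(j)^m/m!\qquad(1\le m\le d_{t+1}). \tag{4}$$

**Lemma 13** (Few orbits before the critical time). There is $C_1\ge4$ such that, if $0<x<1$, $t\ge0$ and $\Delta:=\tau/x-t\ge C_1/\sqrt x$, then $u_t(x)\le4/\Delta$.

*Proof.* The hypothesis forces $\sqrt x\le\tau/C_1$, so we may assume that $x$ is small. The constants $C$ below do not depend on $C_1$.

By (2), $u_{s+1}(x^2)\le(1+Cx^2)u_s(x^2)$ as long as $u_s(x^2)\le2rx^2$. By induction, $u_s(x^2)\le rx^2(1+Cx)$ for all $s\le\tau/x$. Since $u_s(x^m)\le x^{m-2}u_s(x^2)$ for $m\ge2$,

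$$\sum_{m\ge2}\frac{u_s(x^m)}m\le\frac{rx^2}2(1+Cx).$$

Now induct on $t$, and write $u_s=u_s(x)$. For $s<t$ the induction hypothesis gives $rx\le u_s\le\sqrt x$. Expanding the first exponential in (2) yields

$$u_{s+1}-u_s\le\tfrac12(u_s^2+rx^2)(1+C\sqrt x).$$

Define

$$\Psi(u)=\int_u^\infty\frac{2\,dv}{v^2+rx^2}.$$

Then $\Psi(u_0)=\tau/x$ and $\Psi(u)\le2/u$. The integrand decreases, so $\Psi(u_s)-\Psi(u_{s+1})\le1+C\sqrt x$. Therefore

$$\frac2{u_t}\ge\frac\tau x-t(1+C\sqrt x)\ge\Delta-\frac{C\tau}{\sqrt x}\ge\frac\Delta2,$$

provided that $C_1\ge2C\tau$. ∎

**Lemma 14** (Many orbits after the critical time). We have $a_t(2)\ge t$, and $a_t(j)\ge c\,\tau^{-j}(t-j)^{j-1}$ for $t\ge j\ge1$.

*Proof.* Define $c_j$ by

$$F(z)=\sqrt r\,\tan\big(\tfrac12\sqrt r\,z+\arctan\sqrt r\big)=\sum_{j\ge1}c_jz^{j-1}.$$

Since $F(0)=r$ and $F'=(r+F^2)/2$, we have $c_1=r$, $c_2=r(r+1)/2$, and

$$(j-1)c_j=\tfrac12\sum_{i=1}^{j-1}c_ic_{j-i}\qquad(j\ge3).$$

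All $c_j$ are positive. The unique singularity of $F$ nearest to $0$ is a simple pole at $\tau$, so $c_j\tau^j$ has a positive limit. Hence $c_j\ge c\tau^{-j}$.

We show by induction on $j$ that $a_t(j)\ge c_j(t-j)^{j-1}$ for $t\ge j$. Direct counting gives $a_t(1)=c_1$ and $a_t(2)=c_2t$. For $j\ge3$ and $s\ge j$, inequality (3) and the induction hypothesis give

$$a_{s+1}(j)-a_s(j)\ge(j-1)c_j(s-j+1)^{j-2}.$$

Summing over $j\le s<t$ proves the claim. ∎

A *test at height $t$ with error $\alpha$* is a predicate of two blocks of values that is $T_t$-invariant in each argument. It must accept a uniform block paired with its noisy copy with probability at least $1-\alpha$, and two independent uniform blocks with probability at most $\alpha$.

**Lemma 15** (From orbits to a test). Suppose that $a_t(j)\lambda^{2j}\ge s\ge1$ and $n_{t'}/n_t\ge2s(9k/\lambda^2)^j$. Then there is a test at height $t'$ with error $12/s$.

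*Proof.* Choose $a=\lceil s\lambda^{-2j}\rceil$ orbits of weight $j$ at height $t$, and let $\phi$ be the vector of their functions $\phi_O$. Split the two arguments into $M=n_{t'}/n_t$ blocks $A_i$ and $B_l$ of height $t$. Note that $M\ge a(9k)^j$. The statistic

$$Q=\frac1M\sum_{i,l}W_{il},\qquad W_{il}=\langle\phi(A_i),\phi(B_l)\rangle,$$

is invariant in each argument.

Let $\sigma=\lambda^j$ for a noisy copy, and $\sigma=0$ for independent blocks. By (1), for $i\ne l$,

$$\mathbb EW_{ii}=a\sigma,\qquad \mathbb EW_{il}=0,\qquad \mathbb EW_{il}^2=a,\qquad \mathbb EW_{il}W_{li}=a\sigma^2 .$$

By Cauchy–Schwarz and (1), $\mathbb EW_{ii}^2\le\mathbb E\|\phi(A_i)\|^4\le a^2(9k)^j$. All other covariances vanish, because the pairs $(A_i,B_i)$ are independent and $\phi$ has mean zero. Thus

$$\mathbb EQ=a\sigma,\qquad \operatorname{Var}Q\le2a+a^2(9k)^j/M\le3a.$$

Accept if $Q\ge a\lambda^j/2$. By Chebyshev's inequality, each error probability is at most $12/(a\lambda^{2j})\le12/s$. ∎

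### B. Proofs of Sections III and IV

*Proof of Proposition 5.* Permuting the input and output in the same way leaves the entries of $\mathsf N_\lambda$ unchanged, which gives commutativity. The output $Z$ determines the orbit of $Y$, and is a fresh uniform sample from that orbit. If $G\le G'$, then $\mathsf S_G\mathsf S_{G'}=\mathsf S_{G'}$, so data processing applies. Finally, $T_h$ contains the product of the groups $T_t$ of its blocks of height $t$. Under this product, the other blocks are independent of the target's block. ∎

*Proof of Proposition 6.* Let $m_a$ be the number of reports equal to $a$. Given $Z$, the dataset $Y$ is uniform on its orbit. Transitivity gives $\Pr(Y_0=a\mid Z)=m_a/n$, and so

$$\Pr(X_0=a\mid Z)=\lambda m_a/n+(1-\lambda)/k.$$

Since $Y$ is uniform, the formula follows.

Let $D=m_a-n/k$. Then $\frac12\mathbb E|D|\le\mathbb En^*-n/k\le k\,\mathbb E|D|$. We have $\mathbb ED^2=\Theta(n)$ and $\mathbb ED^4=O(n^2)$, so Hölder's inequality gives $\mathbb E|D|=\Theta(\sqrt n)$. ∎

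### C. Proofs of Section V

*Proof of Theorem 7(a), upper bound.* Put $\lambda'=\lambda+\frac12(1-\lambda_{\max})\lambda^2$ and $x=\lambda'^2$. Then $x$ is bounded away from $1$, and

$$1-\lambda/\lambda'\ge c\lambda,\qquad \tau/x\ge\tau/\lambda^2-C/\lambda .$$

Let $t_0=\max(0,\lfloor\tau/x-C_1/\sqrt x\rfloor)$. By Lemma 13, or trivially if $t_0=0$, we have $u_{t_0}(x)\le r$.

Choose constants $A\ge1/(1-x)$ and $B>0$ with $A+B\le e^B$. By (2), the numbers $w_t=Au_t(x)+B$ satisfy $w_{t+1}\le e^{w_t}$, and $w_{t_0}$ is bounded. Hence, for a suitable constant $C'$,

$$u_t(x)\le\max(d,C)\qquad\text{for all }t\le t_1:=t_0+\max(0,\log^*d-C').$$

Take $t=\min(h,t_1)$. Proposition 5 and Lemmas 11 and 12 give

$$\delta_S(T_h)\le\delta_S(T_t)\le\sqrt{\frac{C\log d}{\lambda\,d^{\,t}}}.$$

Since $t_1\ge h^*-C/\lambda$, the bound follows. ∎

*Proof of Theorem 7(b).* Suppose first that $\lambda$ is small in terms of $\eta$, and take $x=\lambda'^2=\lambda^2/(1-\eta/2)$. Then $\tau/x-h\ge\eta\tau/(2\lambda^2)$, so Lemma 13 gives $u_h(x)\le8\lambda^2/(\eta\tau)$. Also $1-\lambda/\lambda'\ge\eta/4$. Lemmas 11 and 12 give

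$$\delta_S\le\frac{4\lambda}{\eta\sqrt{\tau n}} .$$

Otherwise $1/\lambda$ and $h$ are bounded in terms of $\eta$. With $\lambda'$ as in the previous proof, (2) bounds $u_h(\lambda'^2)$ independently of $d$, so again $\delta_S=O_\eta(\lambda/\sqrt n)$. Proposition 6 completes both cases. ∎

*Proof of Theorem 7(a), lower bound.* We construct an attack in four steps.

**Step 1: a constant signal.** Put $\zeta=\lambda\log(2/\lambda)<1$. For a large constant $C_2$, let

$$j_0=\lceil C_2/\lambda\rceil+1,\qquad t_0=j_0+\lceil(1+\zeta)\tau/\lambda^2\rceil=\tau/\lambda^2+O(R).$$

By Lemma 14 and $\log(1+\zeta)\ge\zeta/2$,

$$a_{t_0}(j_0)\lambda^{2j_0}\ge c\lambda^2(1+\zeta)^{j_0-1}\ge c\lambda^2(2/\lambda)^{C_2/2}\ge e^{100}.$$

**Step 2: a signal polynomial in $d$.** We maintain a triple $(t,j,\ell)$ with $a_t(j)\lambda^{2j}\ge e^\ell$, starting from $(t_0,j_0,100)$. Let $\Lambda=10\log d$. While $\ell<\Lambda$, put

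$$m=\min\big(\lfloor e^{\sqrt\ell}\rfloor,\ \lceil2\Lambda/\ell\rceil\big)$$

and pass to the triple $(t+1,\,mj,\,\ell')$ with $\ell'=m(\ell-\sqrt\ell)$. This is justified by (4), since $m\le3\Lambda/\ell\le d$ and $m!\le e^{m\sqrt\ell}$. Note that $\ell'\le3\Lambda$.

If $m=\lceil2\Lambda/\ell\rceil$, then $\ell'\ge\Lambda$ and the process stops. Otherwise $\ell'\ge4e^{\sqrt\ell}$, that is, $\sqrt{\ell'}/2\ge\exp(\sqrt\ell/2)$. So the process stops within $\log^*d+O(1)$ rounds.

Each round multiplies $j/\ell$ by $(1-\ell^{-1/2})^{-1}$. By the growth of $\ell$, the product of these factors is less than $2$. The final triple therefore satisfies

$$t\le h^*+O(R),\qquad j=O(\lambda^{-1}\log d),\qquad a_t(j)\lambda^{2j}\ge d^{10}.$$

Apply Lemma 15 with $s=d^{10}$. The number of additional levels it needs is $\lceil\log_d(2d^{10}(9k/\lambda^2)^j)\rceil=O(R)$. We obtain a test with error at most $12d^{-10}\le d^{-6}$ at a height $t'\le h^*+O(R)$.

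**Step 3: tests at all greater heights.** A block of height $t'+i$ consists of $M=d^i$ blocks of height $t'$. Each automorphism of the top $i$ levels pairs the small blocks of one argument with those of the other. Accept if, for some such automorphism, at least $M/2$ pairs pass the test of Step 2. This predicate is invariant in each argument.

There are $(d!)^{(M-1)/(d-1)}\le d^M$ automorphisms. By a union bound, independent blocks are accepted with probability at most

$$d^M\,2^M\,(d^{-6})^{M/2}\le d^{-M}.$$

Considering only the identity, a noisy copy is rejected with probability at most $2^Md^{-3M}$. So the test at height $t'+i$ has error $d^{-d^i}$.

**Step 4: the attack.** Let $c$ be the lower constant in Proposition 6. Since $t'\le Cd/\lambda^2$, we can choose $i_0=O(\log(2/\lambda))$ such that, with $t''=t'+i_0$,

$$\frac{2\,d^{\,1-d^{i_0}}}{1-\lambda}\le\frac c2\,\lambda\,d^{-t''/2}. \tag{5}$$

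If $h\le t''$, we use $\delta_S\ge\delta_U\ge c\lambda d^{-h/2}$. Suppose that $h>t''$, and let $B_v$ be the block of height $v$ that contains the target.

The adversary completes the background to a dataset $\tilde X$ by drawing a fresh uniform value for the target. She starts at the root of $Z$. For $v=h-1,\dots,t''$, she moves to a child that passes the height-$v$ test against $\tilde X_{B_v}$, or to any child if none does. She then guesses a most frequent value in the block reached, breaking ties in a fixed order.

The tests are invariant. She therefore reaches the image of $B_{t''}$ unless, for some $v$, the test rejects $(\tilde X_{B_v},Y_{B_v})$ or accepts $(\tilde X_{B_v},Y_B)$ for a sibling $B$ of $B_v$. With $X$ in place of $\tilde X$, this event has probability at most

$$\sum_{i\ge i_0}d\cdot d^{-d^i}\le2\,d^{\,1-d^{i_0}}.$$

The law of $(\tilde X,Y)$ has density at most $1/(1-\lambda)$ relative to that of $(X,Y)$. So the failure probability is at most the left side of (5).

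Outside this event, her guess is the optimal uninformed guess for the block $B_{t''}$ alone. By Proposition 6 and (5), $\delta_S\ge\frac c2\lambda d^{-t''/2}$. Since $t''\le h^*+O(R)$, the bound follows. ∎

*Proof of Proposition 9.* Name two of the values $0$ and $1$, and define $B_v$ as above. For a large constant $C_3$, let $v_0\ge1$ be least with $d^{v_0}\ge C_3\lambda^{-2}\log(d/\lambda)$. It suffices to prove $\delta_W\ge\frac c2\lambda d^{-v_0/2}$, with $c$ as in Proposition 6. That proposition settles the case $h\le v_0$.

If $h>v_0$, fill $B_{v_0}$ uniformly at random. For $v>v_0$, fill $B_v\setminus B_{v-1}$ with the value $v\bmod2$. For each $v\ge v_0$, the siblings of $B_v$ then hold only the value $(v+1)\bmod 2$. In expectation, at most half of $B_v$ holds that value.

Descending from the root, the adversary picks at height $v$ the child with the fewest reports of that value. The expected counts differ by at least $\lambda d^v/2$. By Hoeffding's inequality, she misses $B_{v_0}$ with probability at most

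$$\sum_{v\ge v_0}d\,e^{-\lambda^2d^v/4}\le2d(\lambda/d)^{C_3/4}\le\tfrac c2\lambda d^{-v_0/2}.$$

Guessing a most frequent value in the block reached gives the required advantage on average over these backgrounds, and hence for one of them. ∎

### D. Proofs of Section VI

We use two facts about permutation groups.

- A transitive group $G$ on at least two points is contained in an iterated wreath product of primitive groups $H_1,\dots,H_h$, each a section of $G$ [17, Ch. 1]. That is, $G\le W_h\le T_h$ for a tree with arities $d_t\ge2$, where $W_h$ permutes the children of each node at height $t$ by an arbitrary element of $H_t$.
- A primitive group on $d$ points that does not contain $A_d$ has order less than $50d^{\sqrt d}$ [18, Cor. 1.1]. This bound relies on the classification of finite simple groups.

*Proof of Theorem 10.* For $n=1$ we have $\delta_S=\lambda(1-1/k)$, so assume $n\ge2$. If $H_t$ contains $A_{d_t}$, then $d_t\le b$. Hence, for some $\beta=\beta(b)$,

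$$\log|H_t|\le\omega(d_t)\le\beta(d_t-1),\qquad\omega(d):=\log(50\,b!)+\sqrt d\log d .$$

Let $J_t$ be the information $I(X;Z)$ for one block of height $t$ shuffled by $W_t$. By Proposition 5 and Lemma 11, $\delta_S(G)\ge J_h/(kn)$. We bound $J_h/n$ from below using three observations.

**(i) Passing to a higher level.** For $t\le v$, the list of $W_t$-orbits of the sub-blocks of a block of height $v$ carries information $(n_v/n_t)J_t$. The $W_v$-orbit is a function of this list, and leaves at most $\prod_{t<s\le v}|H_s|^{n_v/n_s}$ possibilities for it. So

$$J_v\ge\frac{n_v}{n_t}J_t-\sum_{t<s\le v}\frac{n_v}{n_s}\log|H_s| .$$

Since $\sum_{s>t}(n/n_s)(d_s-1)=n/n_t-1$, we obtain

$$J_t\ge d_tJ_{t-1}-\omega(d_t),\qquad \frac{J_h}n\ge\frac{J_t-\beta}{n_t}. \tag{6}$$

**(ii) Every block leaks a constant.** Take an orbit $O$ of weight $1$ and put $f=\phi_O(X)\phi_O(Z)$. By (1), $f$ has mean $\lambda$ under the joint law and mean $0$ under the product law. Its second moment is at most $9k$ under both. By Cauchy–Schwarz, the total variation distance between the two laws is at least $\lambda^2/(36k)$. Pinsker's inequality gives

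$$J_t\ge\gamma:=2\big(\lambda^2/(36k)\big)^2\qquad\text{for all }t\ge0.$$

**(iii) Blocks of bounded height already leak a lot.** A test at height $t$ with error $\alpha$ is $W_t$-invariant, so data processing gives

$$J_t\ge(1-\alpha)\log(1/\alpha)-\log2 .$$

Since $a_t(2)\ge t$ and all arities are at least $2$, Lemma 15 with $j=2$ gives any prescribed error at a height that does not depend on the arities. So there is $t_1=t_1(k,\lambda,b)$ such that $J_{t_1}\ge\beta+1$ whenever $h\ge t_1$.

Now choose $D\ge2$ such that $\gamma d-\omega(d)\ge\beta+\gamma d/2$ for all $d\ge D$. There are three cases.

- Some $t\le\min(h,t_1)$ has $d_t\ge D$. Take the first such $t$. By (6) and (ii), $J_h/n\ge\gamma/(2n_{t-1})\ge\gamma D^{-t_1}/2$.
- There is no such $t$, and $h\ge t_1$. By (6) and (iii), $J_h/n\ge1/n_{t_1}\ge D^{-t_1}$.
- There is no such $t$, and $h<t_1$. Then $n\le D^{t_1}$, and (ii) gives $J_h/n\ge\gamma D^{-t_1}$.

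Each bound depends only on $k$, $\lambda$ and $b$. ∎
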